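# Which network shapes the other? Separating influence from selection in one snapshot of a one-mode and a two-mode network

Claude

*Autonomous unpublished manuscript*

**Keywords:** Latent space model; Two-mode network; Social selection; Social influence; Detection threshold

## Abstract

Joint latent space models attribute all dependence between a one-mode network and a two-mode network to shared latent positions. Two direct mechanisms may also operate: common affiliations create ties (selection), and ties spread affiliations (influence). Separating them is usually taken to require longitudinal data. We show that one stationary snapshot can suffice, and we determine when. A balance equation for four-cycles gives a test and an explicit estimator for the influence parameter $\lambda$, neither of which uses a model of tie formation. With $n$ actors, order $n$ items, average degree $d$ and unknown latent positions, influence along a fixed network is distinguishable from selection, in the minimax sense, if and only if $\lambda^2dn\to\infty$. Below this threshold the two mechanisms can produce asymptotically identical data, even when the networks are detectably dependent. When both mechanisms act together, with an unknown selection function and an unknown rate of tie turnover, the threshold becomes $\lambda^2d^2n\to\infty$. The same estimator is consistent down to both thresholds.

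## 1. Introduction

Many network datasets record two relations on the same people. Last.fm lists the friends of each user and the artists that the user plays. Yelp lists friends and reviewed businesses. The first relation is a one-mode network $A$ among actors, and the second is a two-mode network $D$ between actors and items.

Latent space models (Hoff et al., 2002; Ma et al., 2020) offer a way to combine the two. Building on Zhang et al. (2022), Fan et al. (2024) gave each actor one latent position for both networks and studied when $D$ improves inference about $A$. Chen et al. (2026) obtained minimax rates for a related joint model. In the model of Fan et al., the two networks are independent given the positions, so neither acts on the other.

This leaves open why one network is informative about the other. Users may become friends because they play the same artists, which is *selection*. They may also play the same artists because they are friends, which is *influence*. The distinction matters in practice. Fan et al. suggest targeting well-connected users in order to reach their friends, and this works only under influence.

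The standard methods for separating the two mechanisms use repeated observations (Kossinets and Watts, 2006; Steglich et al., 2010; Lewis et al., 2012; Snijders et al., 2013). Cross-sectional models typically take the ties as exogenous (Robins et al., 2001) or fit an association parameter with no direction (Fellows and Handcock, 2012; Wang et al., 2013). Another literature separates influence from *latent* homophily (Shalizi and Thomas, 2011; McFowland and Shalizi, 2023; Egami and Tchetgen Tchetgen, 2024). Its obstacle is a common cause. Ours is reverse causation, which persists even when every latent position is known. We know of no earlier detection threshold for this problem, and of no single-snapshot estimator proved consistent under unknown feedback from affiliations to ties.

In this work, we embed the model of Fan et al. in a stationary process whose ties evolve by an unspecified rule. We obtain three results.

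1. An exact moment equation for the influence parameter holds for every tie process, and it is stable under estimation of the latent parameters.
2. Influence along a fixed network can be distinguished from every selection mechanism above an explicit threshold. Below it, a simple logistic selection rule can reproduce the entire law of the data.
3. When selection and influence act simultaneously, influence is consistently estimable from one snapshot, again down to the smallest possible order.

Several ingredients have precedents. Moment conditions derived from a generator go back to Hansen and Scheinkman (1995) and Baddeley (2000), and Varando and Hansen (2020) use equilibrium covariances to learn directed effects. Hilfinger et al. (2016) exploit the fact that a balance equation for one component of a system holds whatever the other components do. Signed cycle counts are standard in network testing (Bubeck et al., 2016; Jin et al., 2021). Our first lower bound is a form of quiet planting (Krzakala and Zdeborová, 2009).

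Section 2 gives the model and the procedures, Section 3 states the theorems, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Models and methodology

### 2.1. Model and notations

There are $n$ actors and $m$ items. The matrix $A\in\{0,1\}^{n\times n}$ is symmetric with zero diagonal, and $D\in\{0,1\}^{n\times m}$. Fan et al. (2024) take all edges to be independent, with probabilities $p_{il}$ in $A$ and $P_{ij}$ in $D$ given by
$$
\operatorname{logit}p_{il}=\alpha_i+\alpha_l+Z_i^\top Z_l,\qquad 
\operatorname{logit}P_{ij}=\Theta_{ij}=\beta_i+\gamma_j+Z_i^\top W_j. \tag{1}
$$
Fix the latent dimension $k$ and a constant $M\ge1$. Let $\mathcal F$ be the set of matrices $\Theta$ in (1) with $|\beta_i|,|\gamma_j|,\|Z_i\|,\|W_j\|\le M$. The true value $\Theta^*\in\mathcal F$ is unknown. Write $\sigma$ for the logistic function, $P=\sigma(\Theta^*)$ and $R=D-P$.

Now let $(A(t),D(t))_{t\in\mathbb R}$ be a stationary jump process. Each pair $(i,j)$ has its own Poisson clock of rate one with uniform marks. The clocks are independent, and their future is independent of the past of the whole system. When the clock rings, $D_{ij}$ is set to one if the mark is at most
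$$
\pi_{ij}=P_{ij}+\lambda\sum_lA_{il}(D_{lj}-P_{lj}),\tag{2}
$$
evaluated just before the ring, and to zero otherwise. Thus $\lambda$ is the effect of one friend's affiliation on the actor's own.

The evolution of $A(t)$ is left unspecified. It may depend on the latent parameters and on the entire history of both networks. We observe only $(A,D)=(A(0),D(0))$. Three cases have names.

- **Homophily:** $\lambda=0$ and $A$ is drawn from (1) independently of $D$. This is the model of Fan et al.
- **Pure selection:** $\lambda=0$ and the ties are unrestricted. Then $D$ follows (1). Any conditional law of $A$ given $D$ can occur, since $A$ may be redrawn after each change of $D$.
- **Pure influence:** $\lambda\ne0$ and the network is *frozen*, meaning that $A(t)$ is constant in time.

**Remark 1.** For a frozen network, (2) is a linear peer effects rule parametrized by its stationary mean $P$. Hence (1) remains the model for the marginal probabilities. Caragea and Kaiser (2009) center autologistic models for the same purpose.

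We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\circ$ for the entrywise product. The diagonal and off-diagonal parts of a matrix are $\operatorname{dg}$ and $\operatorname{off}$. Positive constants $c,C$ depend only on $k$, $M$ and the fixed quantities in the conditions below.

### 2.2. Parameter estimation

For $X\in\mathbb R^{n\times m}$, put $G(X)_{ij}=\sum_{a\ne i}\sum_{b\ne j}X_{ib}X_{ab}X_{aj}$. In matrix form,
$$
G(X)=XX^\top X-\operatorname{dg}(XX^\top)X-X\operatorname{dg}(X^\top X)+X^{\circ3}.\tag{3}
$$
Define
$$
Q(X)=\langle X,G(X)\rangle,\qquad T(A,X)=\langle AX,G(X)\rangle,
$$
and abbreviate $Q=Q(R)$ and $T=T(A,R)$.

The statistic $Q$ counts signed four-cycles in the two-mode network. Changing a tie does not move $Q$. Revisions of affiliations erode it at rate $4Q$, and influence restores it at rate $4\lambda T$. In equilibrium the two rates balance on average, which suggests the following procedure.

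> **Algorithm 1.** Input: $A$, $D$ and a level $\delta\in(0,1)$.
>
> 1. Let $\hat\Theta$ minimize $L_D(\Theta)=\sum_{ij}\{\ln(1+e^{\Theta_{ij}})-D_{ij}\Theta_{ij}\}$ over $\mathcal F$. Set $\hat R=D-\sigma(\hat\Theta)$.
> 2. Compute $\hat Q=Q(\hat R)$ and $\hat T=T(A,\hat R)$. Return $\hat\lambda=\hat Q/\hat T$, or $0$ if $\hat T=0$.
> 3. Reject $\lambda=0$ if $Q_{\min}:=\min_{\Theta\in\mathcal F}Q(D-\sigma(\Theta))$ exceeds $nm/(8\sqrt\delta)$.

The estimator is an instrumental variable regression of $\hat R$ on $A\hat R$ with instrument $G(\hat R)$. As in Theorem 1 of Fan et al., our theory concerns global minimizers.

## 3. Theoretical results

Let $v_0=\sigma'(2M+M^2)$, so that $P_{ij}(1-P_{ij})\ge v_0$. Put $\epsilon=v_0^2/2$, which is less than $1/40$. We use two conditions.

**(C1)** The ratio $m/n$ lies between two positive constants, and $n,m\ge2$.

**(C2)** At all times, $|\lambda|\max_i\sum_lA_{il}(t)\le\epsilon$.

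Condition (C2) keeps (2) inside $[v_0/2,1-v_0/2]$ and gives $|\lambda|\|A\|\le\epsilon$. It is vacuous under pure selection.

**Theorem 1.** *Under (C1) and (C2), for every tie process, $\mathbb EQ=\lambda\mathbb ET$. With $\bar T=\int_{-\infty}^04e^{4t}T(t)\,\mathrm dt$,*
$$
\mathbb E(\hat Q-\lambda\bar T)^2+\mathbb E(Q_{\min}-\lambda\bar T)^2\le Cn^4,\qquad
\mathbb E(\hat Q-\lambda\hat T)^2\le C\{n^4+\lambda^2\operatorname{Var}T\}.
$$

The proof is in Appendix A. The theorem shows that $\hat\lambda$ is accurate whenever $T$ is large and concentrated, whatever produced the ties. Theorems 2 and 4 verify this for frozen networks and for networks with feedback.

**Theorem 2.** *(i) Under pure selection, the test rejects with probability at most $\delta$, for all $n$, $m$ and all selection mechanisms.*

*(ii) Assume (C1) and (C2). Let $A$ be any frozen graph, let $d$ be its average degree, and put $\tau=\lambda^2dm>0$. The test rejects with probability at least $1-C/(\delta\tau^2)$. If $\tau\to\infty$, then $\hat\lambda/\lambda=1+O_p(1/\tau)$.*

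The proof is in Appendix B. The test ignores $A$, so one might expect to do better by using it. The next result shows that no procedure improves the order of the threshold.

**Theorem 3.** *Let $n\le m^2$, $1\le d\le\min(m,n/2)$, $\lambda>0$ and $\tau=\lambda^2dm$. Let $\mathbb P_I$ be the pure influence law with $\Theta^*=0$, where $A$ is an Erdős–Rényi graph with edge probability $d/n$, conditioned on (C2). There is a distribution on $[-1,1]$ for which the following holds.*

*Draw the $\gamma_j$ independently from this distribution, and draw $D$ from (1) with $\Theta_{ij}=\gamma_j$. Given $D$, draw the ties independently with*
$$
\operatorname{logit}\mathbb P(A_{il}=1\mid D)=\operatorname{logit}(d/n)-m\ln\cosh\lambda+\lambda\sum_j(2D_{ij}-1)(2D_{lj}-1).\tag{4}
$$
*The resulting mixture $\mathbb P_S$ of pure selection laws satisfies $\operatorname{TV}(\mathbb P_I,\mathbb P_S)\le C\tau$.*

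The proof is in Appendix C. Any test with level $\delta$ under the single rule (4), for all $\Theta^*\in\mathcal F$, therefore has power at most $\delta+C\tau$ against $\mathbb P_I$. Under (C1), Theorems 2 and 3 place the minimax threshold at $\lambda\asymp(dm)^{-1/2}$. Guarding against every selection rule costs only a constant factor more than guarding against (4).

**Remark 2.** Dependence is visible much earlier than its direction. Under (C1), the statistic $\langle A,\hat R\hat R^\top\rangle$ separates $\mathbb P_I$ from the homophily model once $\lambda\gg n^{-1}\ln n$ (Appendix B). In the range $n^{-1}\ln n\ll\lambda\ll(dn)^{-1/2}$, the data show that one network acts on the other but cannot show which.

We next let both mechanisms operate at once.

**(C3)** Each pair $\{i,l\}$ has an independent clock of fixed rate $r>0$ with uniform marks. At a ring, the tie is set to one if the mark is at most
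$$
p_{il}\,\phi\Big(m^{-1/2}\sum_jR_{ij}R_{lj}\Big),
$$
and to zero otherwise. Here $p_{il}$ is as in (1), with $p_{il}\asymp d/n$ uniformly. The fixed function $\phi:\mathbb R\to[0,1]$ is Lipschitz, nondecreasing and nonconstant. A tie that would raise a degree above $\Delta=\lceil d\ln^2n\rceil$ is refused.

In words, actors meet according to the latent space model and keep the tie according to their shared affiliations. The analyst does not know $r$, $\phi$ or the $p_{il}$.

**Theorem 4.** *Assume (C1) and (C3), with $n\to\infty$, $1\le d\le n^{1/4}$, $\lambda\ge0$ and $\lambda d^2\ln^6n\to0$.*

*(i) If $d(1+\lambda\sqrt n)\to\infty$, then*
$$
\hat\lambda=\lambda\{1+o_p(1)\}+O_p\Big(\frac1{d\sqrt n}\Big).
$$
*In particular, if $\lambda d\sqrt n\to\infty$, then $\hat\lambda/\lambda\to1$ in probability and the power of the test tends to one.*

*(ii) For every $\Theta^*\in\mathcal F$, the law of $(A,D)$ is within total variation distance $C\lambda d\sqrt n$ of a pure selection law with the same $\Theta^*$.*

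The proof is in Appendix D. By (ii), the order of the threshold in (i) cannot be lowered even if all latent parameters are known. It is smaller than the worst-case frozen threshold by a factor $\sqrt d$. Selection aligns friends, and influence between aligned friends leaves a first-order trace in $Q$.

For comparison, consider the ordinary regression coefficient $\langle R,AR\rangle/\|AR\|_F^2$, which adjusts perfectly for latent homophily. When $\lambda=0$ and $d\to\infty$, it is at least $cn^{-1/2}$ with probability tending to one (Appendix D). Its error exceeds that of $\hat\lambda$ by a factor of order at least $d$.

## 4. Conclusions

A two-mode network carries information about the direction of its dependence on a one-mode network. One equilibrium snapshot reveals influence down to the thresholds in Theorems 2–4, and these thresholds are optimal up to constants.

The results require stationarity and a correct latent model for $P$. Other sources of residual dependence in $D$ could be mistaken for influence. Some restriction of this kind is unavoidable, because otherwise every law of $(A,D)$ would be a selection law. The power and estimation results also use the linear rule (2), bounded logits and comparable $n$ and $m$. Sparse or very unbalanced two-mode networks, exact limit distributions and numerical evaluation are not treated here.

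## Appendix

Appendices A–D prove Theorems 1–4 in order.

## Appendix A. Proof of Theorem 1

Suppose that bounded processes $F$ and $g$ satisfy $\mathrm dF=(-hF+g)\,\mathrm dt+\mathrm d\mathcal M$. Here $h>0$, and $\mathcal M$ is a martingale whose quadratic variation has expected rate at most $q$. Integrating $\mathrm d(e^{ht}F)$ gives
$$
F(0)=\int_{-\infty}^0e^{ht}g(t)\,\mathrm dt+\xi,\qquad \mathbb E\xi=0,\quad\mathbb E\xi^2\le q/(2h).\tag{S1}
$$
Let $f$ be a multilinear polynomial, homogeneous of degree $h$. A revision of $(i,j)$ changes $f(R)$ by $0$ or $\pm\partial_{ij}f$, with conditional mean $(\pi_{ij}-D_{ij})\partial_{ij}f$. Since $\pi-D=-R+\lambda AR$, Euler's identity shows that (S1) holds with
$$
F=f(R),\qquad g=\lambda\langle\nabla f(R),AR\rangle,\qquad q=\mathbb E\|\nabla f(R)\|_F^2.\tag{S2}
$$

**Lemma 1.** *Under (C2), the matrix $\Xi=R(0)-\lambda\int_{-\infty}^0e^tAR\,\mathrm dt$ satisfies $\mathbb Ee^{\langle B,\Xi\rangle}\le e^{\|B\|_F^2}$ for every fixed $B$. If (C1) also holds, then $K=\|R\|+\sqrt{n+m}$ satisfies $\|K\|_{L^q}\le C(\sqrt n+\sqrt q)$ for $q\ge1$, and $\mathbb P(K>C_0\sqrt n)\le e^{-n}$ for a constant $C_0$.*

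**Proof.** We have $\Xi=D(0)-\int e^t\pi\,\mathrm dt$, so $|\Xi_{ij}|\le1$. The entries with $|B_{ij}|>1$ therefore contribute at most the sum of their squares to $\langle B,\Xi\rangle$.

Also, $\Xi_{ij}$ is the integral of $e^t$ against the compensated jumps of $D_{ij}$. These jumps have size one and rate at most one, and different entries never jump together. Apply the exponential martingale to the remaining entries, using $e^x-1-x\le x^2$ for $|x|\le1$. This proves the first claim.

A union bound over $1/4$-nets of the two unit spheres shows that $\|\Xi\|$ has $L^q$ norm at most $C(\sqrt n+\sqrt q)$. By Minkowski's inequality and stationarity, the $L^q$ norm of $\|R\|$ is at most $(1-\epsilon)^{-1}$ times that of $\|\Xi\|$. Markov's inequality with $q=n$ gives the tail bound. ∎

**Lemma 2.** *For every realization, $|\hat Q-Q|+|Q_{\min}-Q|\le CK^4$, $|\hat T-T|\le C\|A\|K^4$ and $\|\hat R-R\|_*\le CK$.*

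**Proof.** Take $\Theta\in\mathcal F$. Put $H=P-\sigma(\Theta)$, $x=\|H\|$ and $X=R+H$. The entries of $X$ lie in $[-1,1]$.

We can write $H_{ij}=\kappa_{ij}(\Theta^*_{ij}-\Theta_{ij})$, where $\kappa_{ij}=\int_0^1\sigma'(s\Theta^*_{ij}+(1-s)\Theta_{ij})\,\mathrm ds\ge v_0$. This is a fixed smooth function of the bounded vectors $(\beta_i^*,Z_i^*,\beta_i,Z_i)$ and $(\gamma_j^*,W_j^*,\gamma_j,W_j)$. After a smooth cutoff, it has an absolutely summable Fourier series. Each Fourier mode multiplies rows and columns by complex numbers of modulus one, which preserves the nuclear norm. Since $\Theta^*-\Theta$ has rank at most $2k+4$,
$$
\|H\|_*\le C\|\Theta^*-\Theta\|_*\le C\|\Theta^*-\Theta\|_F\le C\|H\|_F\le C(x\|H\|_*)^{1/2}.
$$
Hence $\|H\|_*\le Cx$.

The map $\operatorname{dg}$ contracts the operator and nuclear norms. Moreover, $\|X^{\circ3}\|\le K^2$ and $\|X^{\circ3}-R^{\circ3}\|_*\le3\sqrt n\|H\|_F$. So (3) gives
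$$
\|G(X)\|\le C(K+x)^3,\qquad\|G(X)-G(R)\|_*\le Cx(K+x)^2.
$$
For any $n\times n$ matrix $B$, it follows that
$$
|\langle BX,G(X)\rangle-\langle BR,G(R)\rangle|\le C\|B\|\,x(K+x)^3.\tag{S3}
$$
As in Appendix B of Fan et al., the inequality $L_D(\hat\Theta)\le L_D(\Theta^*)$ implies
$$
\tfrac12v_0\|\hat\Theta-\Theta^*\|_F^2\le\langle R,\hat\Theta-\Theta^*\rangle\le CK\|\hat\Theta-\Theta^*\|_F.
$$
Thus $x\le CK$ at $\Theta=\hat\Theta$, which bounds $\|\hat R-R\|_*$. Taking $B=I$ and $B=A$ in (S3) handles $\hat Q$ and $\hat T$.

Clearly $Q_{\min}\le Q$. For the other direction, use
$$
Q(X)=\operatorname{tr}\{(XX^\top)^2\}-\|\operatorname{dg}XX^\top\|_F^2-\|\operatorname{dg}X^\top X\|_F^2+\textstyle\sum_{ij}X_{ij}^4.
$$
Expand the trace in $R$ and $H$. The term containing only $H$ is at least $x^4$, and each mixed term has modulus at most $CxK(K+x)^2$. Each diagonal term differs from its value at $R$ by at most $CK^2x(K+x)$, since the diagonal entries are at most $n+m$. The last sum lies in $[0,K^4]$. Hence
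$$
Q(X)-Q\ge x^4-CK(K+x)^3\ge-C'K^4
$$
for all $x\ge0$. ∎

**Proof of Theorem 1.** The polynomial $Q$ is multilinear and homogeneous of degree four, with $\nabla Q=4G$. By (S1) and (S2), $Q=\lambda\bar T+\xi$, where $\mathbb E\xi=0$ and
$$
\mathbb E\xi^2\le2\mathbb E\|G(R)\|_F^2\le Cn\,\mathbb EK^6\le Cn^4.
$$
Stationarity gives $\mathbb E\bar T=\mathbb ET$ and $\operatorname{Var}\bar T\le\operatorname{Var}T$. All the claims now follow from Lemmas 1 and 2 and $|\lambda|\|A\|\le\epsilon$. ∎

## Appendix B. Proof of Theorem 2

For a given frozen graph, the columns $x_1,\dots,x_m$ of $R$ are independent. They have mean zero, because (S2) gives $(I-\lambda A)\mathbb Ex_j=0$.

**Lemma 3.** *For a frozen graph satisfying (C2), each column $x$ obeys $\|a^\top x\|_{L^6}\le C\|a\|$ and $\operatorname{Var}(x^\top Bx)\le C\|B\|_F^2$ for all fixed $a$ and $B$.*

**Proof.** Let $s_1$ be the supremum of $\|a^\top x\|_{L^6}$ over unit vectors. Lemma 1 gives $s_1\le\epsilon s_1+C$.

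Let $s_2$ be the supremum of the standard deviation of $x^\top Bx$ over $\|B\|_F\le1$. We may take $B$ symmetric. Its diagonal contributes at most $s_1$, because
$$
R_{ij}^2=v_{ij}+u_{ij}R_{ij},\qquad v_{ij}=P_{ij}(1-P_{ij}),\quad u_{ij}=1-2P_{ij}.\tag{S4}
$$
For $B$ with zero diagonal, (S2) applies with $h=2$, $g=2\lambda x^\top BAx$ and $q\le4s_1^2$. Hence $s_2\le\epsilon s_2+2s_1$. ∎

**Proof of Theorem 2.** (i) The entries of $R$ are independent and centered. Each four-cycle appears four times in $Q$, and distinct cycles are orthogonal. Thus $\mathbb EQ^2\le16\binom n2\binom m2 4^{-4}\le(nm/8)^2$. Since $Q_{\min}\le Q$, Chebyshev's inequality gives the claim.

(ii) Put $Y_j=\operatorname{off}(x_jx_j^\top)$, $N_j=\lambda Ax_jx_j^\top$ and $\Lambda_j=\mathbb EY_j$. Then
$$
Q=\sum_{j\ne b}\langle Y_j,Y_b\rangle,\qquad\lambda T=\sum_{j\ne b}\langle N_j,Y_b\rangle.
$$
Let $V_j=\operatorname{diag}(v_{1j},\dots,v_{nj})$. Taking expectations in (S1) and (S2) gives
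$$
\Lambda_j=\Lambda_j^0+\tfrac\lambda2\operatorname{off}(A\Lambda_j+\Lambda_jA),\qquad\Lambda_j^0=\tfrac\lambda2(AV_j+V_jA).
$$
Therefore $\|\Lambda_j-\Lambda_j^0\|_F\le\epsilon\|\Lambda_j\|_F$ and $\|\Lambda_j\|_F\le|\lambda|\sqrt{nd}/2$. Since $\langle\Lambda_j^0,\Lambda_b^0\rangle\ge v_0^2\lambda^2nd$,
$$
\mathbb EQ=\sum_{j\ne b}\langle\Lambda_j,\Lambda_b\rangle\ge m(m-1)(v_0^2-\epsilon)\lambda^2nd\ge c\tau n^2.
$$

By Lemma 3, the covariance operators of $Y_j$ and $N_j$ are bounded by $C$, and their means have Frobenius norm at most $C\sqrt n$. Expand $\lambda T$ around these means. The linear terms have variance at most $Cm^3n$. Each bilinear term has variance at most $Cn^2$, and terms from different unordered pairs are uncorrelated. So $\operatorname{Var}(\lambda T)\le Cn^4$.

By Theorem 1, each of $Q_{\min}$, $\hat Q$ and $\lambda\hat T$ is now within $Cn^2$ of $\mathbb EQ$ in $L^2$. This gives the rate for $\hat\lambda/\lambda$. If $\tau\sqrt\delta$ exceeds a large constant, the critical value is below $\mathbb EQ/2$ and Chebyshev's inequality gives the power bound. Otherwise that bound is trivial. ∎

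**Proof of Remark 2.** By Lemmas 2 and 3,
$$
\langle A,\hat R\hat R^\top\rangle=\sum_j\langle A,\Lambda_j\rangle+O_p(n\|A\|).
$$
The sum vanishes under homophily. Under $\mathbb P_I$ it is at least $(v_0-\epsilon)\lambda m\|A\|_F^2$. With probability tending to one, $\|A\|_F^2\asymp nd$ and $\|A\|\le Cd\ln n$, so the sum dominates $n\|A\|$ when $\lambda\gg n^{-1}\ln n$. ∎

## Appendix C. Proof of Theorem 3

For a positive law $\mu$ on a binary cube, let $\mu_i$ be the conditional probability that coordinate $i$ equals one, given the others. Write $\operatorname{kl}$ for the Bernoulli relative entropy. The next lemma is in the spirit of the relative entropy method of Yau (1991).

**Lemma 4.** *Let $\mu$ be the stationary law of $D$, or of one of its columns, and let $\nu$ be any positive law on the same cube. Let $\bar\pi_i$ be the conditional mean of the revision probability of coordinate $i$, given the other coordinates. Then*
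$$
\sum_i\mathbb E\operatorname{kl}(\mu_i,\nu_i)\le\sum_i\mathbb E\operatorname{kl}(\bar\pi_i,\nu_i).
$$

**Proof.** The law $\mu$ is positive by (C2). By stationarity, the expected drift of $\ln(\mu/\nu)$ is zero:
$$
\sum_i\mathbb E\big[(\bar\pi_i-\mu_i)(\operatorname{logit}\mu_i-\operatorname{logit}\nu_i)\big]=0.
$$
The bracket equals $\operatorname{kl}(\bar\pi_i,\nu_i)-\operatorname{kl}(\bar\pi_i,\mu_i)-\operatorname{kl}(\mu_i,\nu_i)$. ∎

Put $p=d/n$ and $\theta=\tanh\lambda$. Code a column of $D$ by spins $s_i=2D_{ij}-1$, and write $s_e=s_is_l$ for $e=\{i,l\}$. For weights $w_e\in[0,1]$, define the Ising law
$$
\nu_w(s)=\frac{2^{-n}}{\mathcal Z(w)}\prod_e(1+\theta w_es_e),\qquad c_e(w)=\mathbb E_{\nu_w}s_e.
$$
We write $\nu_p$ and $\mathcal Z(p)$ when all weights equal $p$. We use two published facts.

- **Fisher (1967).** The correlation $c_e(w)$ is nonnegative. It is at most the sum, over self-avoiding paths joining the endpoints of $e$, of the products $\prod_f\theta w_f$ along the paths.
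- **Caputo et al. (2015, Corollary 2.3).** If $\lambda$ times the maximum degree of $A$ is at most $1/40$, then $\operatorname{KL}(\mu\|\nu_A)\le2\sum_i\mathbb E_\mu\operatorname{kl}(\mu_i,(\nu_A)_i)$. For a product reference law, the same inequality holds with constant one.

**Proof of Theorem 3.** We may assume that $\tau$ is below a small constant. Then $\lambda d\le\sqrt\tau$ and $m\lambda^2\le\tau$ are small, $n,m\le\lambda^{-4}$, and $\tau\ge\lambda^2$. Any fixed polynomial in $n,m$ times $e^{-c/\lambda}$ is therefore $O(\tau^2)$.

Let $\mathcal E$ be the event (C2). For the unconditioned graph, a Chernoff bound gives $\mathbb P(\mathcal E^c)\le n2^{-\epsilon/\lambda}$.

*Step 1 (The influence law).* Let $\mathbb P_I'$ draw $A$ without conditioning and then draw independent columns from $\nu_A$. Fix $A\in\mathcal E$ and put $y_i=\lambda(As)_i$. The revision probability is $(1+y_i)/2$, while $(\nu_A)_i=(1+\tanh y_i)/2$. By Lemmas 3 and 4 and the second cited fact, the stationary column law $\mu_A$ satisfies
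$$
\operatorname{KL}(\mu_A\|\nu_A)\le C\sum_i\mathbb Ey_i^6\le C\lambda^6\sum_i\Big(\sum_lA_{il}\Big)^3.
$$
Summing over columns and averaging over $A$ gives at most $Cmn\lambda^6d^3=C\tau^3n/m^2\le C\tau^2$. Pinsker's inequality and the bound on $\mathbb P(\mathcal E^c)$ yield $\operatorname{TV}(\mathbb P_I,\mathbb P_I')\le C\tau$.

*Step 2 (The selection law).* Let $\mathbb P_S'$ draw independent columns from $\nu_p$ and then apply (4). With $\tanh J=p\theta$, we have $\nu_p(s)\propto\exp\{J(\sum_is_i)^2/2\}$. The Gaussian integral formula represents $\nu_p$ as a mixture of independent spins with logit $\gamma=2z$, where $z$ has density proportional to $e^{-z^2/(2J)}\cosh^nz$.

Since $1\le\cosh^nz\le e^{nz^2/2}$, $nJ\le1/2$ and $J\le\lambda$, we get $\mathbb P(|\gamma|>1)\le Ce^{-c/\lambda}$. Define $\mathbb P_S$ by conditioning each $\gamma_j$ to lie in $[-1,1]$. Then $\operatorname{TV}(\mathbb P_S,\mathbb P_S')\le C\tau$.

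*Step 3 (The likelihood ratio).* Let $s_{ej}$ be the value of $s_e$ in column $j$, and put $X_e=\prod_j(1+\theta s_{ej})$. The odds in (4) are $pX_e/(1-p)$. The factor $\prod_eX_e^{A_e}$ occurs in both densities and cancels, leaving
$$
\operatorname{KL}(\mathbb P_I'\|\mathbb P_S')=m\,\mathbb E\ln\frac{\mathcal Z(p)}{\mathcal Z(A)}+\sum_e\mathbb Eg_e,\qquad 
g_e=\ln(1-p+pX_e)-\sum_j\ln(1+p\theta s_{ej}).\tag{S5}
$$
The expectations are under $\mathbb P_I'$.

For the first term, replace the weights $A_e$ by $p$ one at a time. As a function of $w_e$, the partition function is proportional to $1+\theta w_ec'$, where $c'\in[0,1]$ is the correlation $c_e$ at $w_e=0$. Averaged over $A_e$, one replacement costs
$$
\ln(1+p\theta c')-p\ln(1+\theta c')\le p\theta^2c'.
$$
The other weights are independent with mean $p$. Fisher's bound gives $\mathbb Ec'\le\sum_{\ell\ge2}n^{\ell-1}(p\theta)^\ell\le2\theta^2d^2/n$. The first term of (S5) is therefore at most $m\theta^4d^3\le\tau^2$.

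For the second term, condition on $A\in\mathcal E$. The variables $s_{ej}$ are independent over $j$ with mean $c_e=c_e(A)$, and Fisher's bound gives $c_e\le2\theta$. Let $X^{(j)}$ be the product of the first $j$ factors of $X_e$, and put $p_j=pX^{(j)}/(1-p+pX^{(j)})$. Then
$$
\ln(1-p+pX_e)=\sum_j\ln(1+p_{j-1}\theta s_{ej}).
$$
Concavity of the logarithm gives
$$
\mathbb E(g_e\mid A)\le\frac{\theta(c_e-p\theta)}{1-p^2\theta^2}\sum_j\mathbb E(p_{j-1}-p\mid A).
$$
With $y=X^{(j)}-1$, we have $p_j-p=p(1-p)\{y-py^2/(1+py)\}$ and $1+py\ge1/2$. Moreover,
$$
0\le\mathbb E(y\mid A)\le2m\theta c_e,\qquad\mathbb E(y^2\mid A)\le(1+5\theta^2)^m-1\le10m\theta^2.
$$
Hence $-20p^2m\theta^2\le\mathbb E(p_j-p\mid A)\le2pm\theta c_e$, and
$$
\mathbb E(g_e\mid A)\le Cpm^2\theta^3(c_e+p^2\theta).
$$
Fisher's bound also gives $\mathbb Ec_e\le2p\theta$. Thus $\sum_e\mathbb E(g_e1_{\mathcal E})\le Cn^2p^2m^2\theta^4\le C\tau^2$. Since $|g_e|\le Cm$, the event $\mathcal E^c$ contributes $O(\tau^2)$.

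So (S5) is at most $C\tau^2$. Pinsker's inequality and Steps 1 and 2 complete the proof. ∎

## Appendix D. Proof of Theorem 4

Condition (C2) holds for large $n$, since $\lambda\Delta\to0$. Call a probability *negligible* if it is smaller than every power of $1/n$. All statistics and drifts below are bounded by a power of $n$, so negligible events do not affect our $L^2$ estimates.

Let $O_e(t)$ indicate that the latest mark of pair $e$ is at most $p_e$. At a fixed time these are independent Bernoulli variables, and $A\le O$ entrywise. Put
$$
\mathcal X=\{X:\ \max_{ij}|X_{ij}|\le1,\ \|X\|\le C_0\sqrt n\}.
$$
By Lemma 1 and Chernoff bounds, outside a negligible event we have $R\in\mathcal X$, $\|A\|_F^2\le Cnd$, and all degrees below $\Delta$.

Let $R^0$ be the residual matrix generated by the same clocks and marks with $\lambda=0$. Its entries are independent and centered. An entry of $R$ differs from that of $R^0$ only if its latest mark is within $\lambda\Delta$ of $P_{ij}$. Hence
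$$
\mathbb E\|R-R^0\|_F^2\le2\lambda\Delta nm.\tag{S6}
$$
Put $\eta=(\lambda\Delta)^{1/2}+(\Delta\ln n/n)^{1/4}$. The assumptions imply $\eta\sqrt d\ln^2n\to0$.

**Lemma 5.** *Consider graphs $B$ with degrees at most $\Delta$ and $\|B\|_F^2\le Cnd$. Let $f_B$ be functions that are uniformly polynomially bounded on the possible residual matrices and $L$-Lipschitz on $\mathcal X$ in Frobenius norm, where $1\le L\le n^C$. Put $\bar f_B=\mathbb Ef_B(R^0)$. Then, outside a negligible event, $f_A(R)-\bar f_A$ has $L^2$ norm at most $CLn\eta$.*

**Proof.** Extend each $f_B$ from $\mathcal X$ to a globally $L$-Lipschitz function $f$. This changes its mean negligibly. On the cube of possible residual matrices, let $d_H$ be the Hamming distance. For $z>0$, put
$$
f'(X)=\min_Y\{f(Y)+Lz^{-1/2}d_H(X,Y)\}.
$$
Since $\|X-Y\|_F^2=d_H(X,Y)$, we have $f-L\sqrt z/4\le f'\le f$. The function $f'$ has bounded differences $Lz^{-1/2}$, so McDiarmid's inequality gives
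$$
\mathbb P\{|f(R^0)-\mathbb Ef(R^0)|>2L\sqrt z\}\le2e^{-2z^2/(nm)}.
$$
Take $z=Cn^{3/2}(\Delta\ln n)^{1/2}$ and apply a union bound over the at most $(n+1)^{n\Delta}$ graphs. Then use (S6) to pass from $R^0$ to $R$. ∎

**Proof of Theorem 4(i).** *Step 1 (Decomposition).* By (S4), $T=T_2+T_3+T_4$, where $T_h=\langle A,\Gamma_h(R)\rangle$. The matrices $\Gamma_h$ have zero diagonal, and for $i\ne l$,
$$
\Gamma_2(X)_{il}=\sum_{j\ne b}v_{lj}X_{lb}X_{ib},\qquad
\Gamma_3(X)_{il}=\sum_{j\ne b}u_{lj}X_{lj}X_{lb}X_{ib},
$$
$$
\Gamma_4(X)_{il}=\sum_{j\ne b}\sum_{a\ne i,l}X_{lj}X_{aj}X_{ab}X_{ib}.
$$
Each $\Gamma_h$ is multilinear and homogeneous of degree $h$. With $S=\operatorname{off}(XX^\top)$,
$$
\begin{aligned}
\Gamma_2&=\operatorname{off}[S\operatorname{diag}(v1_m)-X(v\circ X)^\top],\\
\Gamma_3&=\operatorname{off}[S\operatorname{diag}\{(u\circ X)1_m\}-X(u\circ X^{\circ2})^\top],\\
\Gamma_4&=\operatorname{off}[S^2-X\operatorname{dg}(X^\top X)X^\top+X^{\circ3}X^\top+X(X^{\circ3})^\top].
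\end{aligned}
$$
On $3\mathcal X$, the matrix $S$ and the diagonal factors have norm $O(n)$ and Lipschitz constant $O(\sqrt n)$. The entrywise products have norm $O(n)$ and Lipschitz constant $O(1)$. Thus each $\Gamma_h$ is $Cn^{3/2}$-Lipschitz there, and $\|\Gamma_h\|_F\le Cn^{5/2}$.

*Step 2 (Dynamics).* Put $\Pi(X)_{il}=p_{il}\phi(S_{il}/\sqrt m)$ for $i\ne l$, with zero diagonal. Define
$$
F_h(X)=\langle\Pi(X),\Gamma_h(X)\rangle,\qquad 
U_h(A,X)=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\langle A,\Gamma_h(X+sAX)\rangle.
$$
When all degrees are below $\Delta$,
$$
\mathrm dT_h=\{-(r+h)T_h+rF_h(R)+\lambda U_h(A,R)\}\,\mathrm dt+\mathrm d\mathcal M_h.\tag{S7}
$$
The expected rate of quadratic variation is at most $\mathbb E\|\nabla_RT_h\|_F^2+2r\mathbb E\|\Gamma_h\|_F^2\le Cn^5$.

On $\mathcal X$, the map $\Pi$ is $Cd/n$-Lipschitz and $\|\Pi\|_F\le Cd$. So $F_h$ is $Cdn^{3/2}$-Lipschitz.

The derivative of a quartic at zero is a fixed linear combination of its values at $0,\pm1,\pm2$. For these $s$ and for $X\in\mathcal X$, we have $X+sAX/\Delta\in3\mathcal X$. Hence $U_h(A,\cdot)$ is $C\sqrt{nd}\,\Delta n^{3/2}$-Lipschitz on $\mathcal X$. Lemma 5 gives, in $L^2$,
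$$
F_h(R)=\mathbb EF_h(R^0)+o(dn^{5/2}),\qquad U_h(A,R)=\bar U_h(A)+o(dn^3),
$$
where $\bar U_h(B)=\mathbb EU_h(B,R^0)$ for fixed $B$.

*Step 3 (The means).* Evaluate $S$ and $\Gamma_h$ at $R^0$. The variable $\zeta=S_{il}/\sqrt m$ is a normalized sum of bounded independent centered terms, with variance in $[v_0^2,1/16]$. The central limit theorem and the assumptions on $\phi$ give $\mathbb E\phi(\zeta)\asymp1$ and $\mathbb E\zeta\phi(\zeta)\asymp1$, uniformly in $i,l$.

Since $(\Gamma_2)_{il}=S_{il}\sum_jv_{lj}+O(n)$, it follows that $\mathbb EF_2(R^0)\asymp dn^{5/2}$. Orthogonality gives $\mathbb E(\Gamma_3)_{il}^2\le Cn^2$, so $\mathbb EF_3(R^0)=O(dn^2)$. Conditioning each summand on rows $i$ and $l$ gives $\mathbb EF_4(R^0)=0$.

Homogeneous multilinear polynomials in $R^0$ of different degrees are orthogonal, so $\bar U_3=\bar U_4=0$. Direct calculation gives
$$
\bar U_2(A)=\langle A,\Omega\rangle,\qquad\Omega_{il}=\sum_{j\ne b}v_{lj}(v_{ib}+v_{lb})\asymp n^2.
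$$
The process $\langle A,\Omega\rangle$ has drift $r\langle\Pi(R)-A,\Omega\rangle$ when all degrees are below $\Delta$. Its quadratic variation has expected rate at most $Cdn^5$. The function $\langle\Pi,\Omega\rangle$ is $Cdn^2$-Lipschitz on $\mathcal X$. By (S1) and Lemma 5, in $L^2$,
$$
\langle A,\Omega\rangle=\mathbb E\langle\Pi(R^0),\Omega\rangle+o(dn^3),\qquad\mathbb E\langle\Pi(R^0),\Omega\rangle\asymp dn^3.
$$

*Step 4 (Conclusion).* Apply (S1) to (S7) and sum over $h$. There is a deterministic $t_n\asymp dn^{5/2}(1+\lambda\sqrt n)$ such that
$$
\|T-t_n\|_{L^2}\le Cn^{5/2}+o(t_n)=o(t_n).
$$
Lemma 2 gives $\hat T-T=O_p(\Delta n^2)=o_p(t_n)$. Theorem 1 now yields
$$
\hat\lambda-\lambda=O_p(n^2/t_n)+o_p(\lambda),\qquad Q_{\min}=\lambda t_n\{1+o_p(1)\}+O_p(n^2).
$$
This proves (i). ∎

When $\lambda=0$ and $d\to\infty$, the same argument with $mS$ in place of $\Gamma_2$ gives $\langle R,AR\rangle\asymp dn^{3/2}$ with probability tending to one. Also $\|AR\|_F^2\le\|A\|_F^2K^2\le Cdn^2$ outside a negligible event. This proves the comparison stated after Theorem 4.

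**Proof of Theorem 4(ii).** We may assume that $\lambda d\sqrt n$ is below a small constant. We first show that, for every pair $e=\{i,l\}$,
$$
\mathbb E\big[\mathbb E(A_e\mid D)^2\big]\le C(d/n)^2.\tag{S8}
$$
Let $-t_0$ be the time of the latest ring of $e$, so that $t_0$ is exponential with rate $r$. Condition on all tie clocks, on all tie marks except the latest mark of $e$, and on the history before $-t_0$. The conditional probability $\rho$ that $A_e=1$ is at most $p_e$.

Outside a negligible event determined by this conditioning, the graph $O(t)$ with $e$ removed has all degrees below $\Delta$ throughout $[-t_0,0]$. This follows from a union bound over the rings in the interval, whose expected number is at most $n^2$. The degree cap then never binds. Consequently, every other tie is the same functional of the path of $D$, whichever value $A_e$ takes.

Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of that path on $[-t_0,0]$ when $A_e=0$ and $A_e=1$. Their flip intensities $q^0_{aj}$ and $q^1_{aj}$ are at least $v_0/2$. They differ only in rows $i$ and $l$, and there by at most $\lambda$. Let $\mathcal L=\mathrm d\mathbb Q_1/\mathrm d\mathbb Q_0$. The likelihood formula for jump processes gives
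$$
\mathcal L^2=\mathcal L'\exp\int_{-t_0}^0\sum_{a,j}\frac{(q^1_{aj}-q^0_{aj})^2}{q^0_{aj}}\,\mathrm dt,
$$
where $\mathcal L'$ is the likelihood ratio for the intensities $(q^1)^2/q^0$. Thus $\mathbb E_{\mathbb Q_0}\mathcal L^2\le e^{C\lambda^2mt_0}$.

The posterior probability of $A_e=1$ given the path is $\rho\mathcal L/(1-\rho+\rho\mathcal L)$. Its conditional second moment is at most $2\rho^2\mathbb E_{\mathbb Q_0}\mathcal L^2$. Since $C\lambda^2m\le r/2$, averaging over $t_0$ bounds this by $4p_e^2$. Conditioning on $D(0)$ alone can only reduce the second moment. This proves (S8).

Let $\mu$ be the law of $D$, and let $\nu$ be the product law with means $P$. Tensorization of entropy, Lemma 4 and Jensen's inequality give
$$
\operatorname{KL}(\mu\|\nu)\le C\lambda^2\,\mathbb E\|\mathbb E(A\mid D)R\|_F^2\le C\lambda^2nd^2,
$$
where the last step uses Lemma 1 and (S8). Now draw $D$ from $\nu$, and draw $A$ from its true conditional law given $D$. This is a pure selection law with parameter $\Theta^*$. Its distance from the true law is $\operatorname{TV}(\mu,\nu)\le C\lambda d\sqrt n$. ∎
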